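# The Capacity of State-Independent Streaming Erasure Codes over Multi-hop Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of messages crosses a chain of $L$ relays. Link $j$ erases at most $N_j\ge1$ packets, either in total or in every window of $T+1$ slots, and each message must be decoded without error within $T$ slots. A code is *state-independent* if the packets sent by the relays do not depend on the erasure pattern. The best rate of such codes was known for one relay. For longer chains, Domanovitz et al. used a state-dependent scheme with headers and left open whether this is necessary.

We determine the state-independent capacity for all $L$, $T$ and $N_j$, with no limit on packet size. The converse covers nonlinear and time-varying codes. The same value is the capacity of linear codes without headers, even if each node adapts to the erasures on its incoming link. We also find exactly the parameters for which state dependence increases capacity. For $L+1\ge2$ identical links and $T\to\infty$, state independence multiplies the redundancy by $(L+1)/2$. Finally, we characterize state-independent streaming over multicast trees with a separate deadline for each source coordinate. The answer is an instance of Horn's problem on sums of Hermitian matrices, and symbol-wise decode and forward does not always attain it.

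## I. Introduction

Interactive audio and video often cannot wait for retransmissions, so lost packets must be repaired by forward error correction before a deadline. Streaming codes for this task were introduced for burst erasures in [2], and the capacity of a single link with arbitrary erasures is given in [3].

Fong et al. [4] studied two links joined by a relay. In their *symbol-wise decode and forward* (DF) scheme, the symbols of a message reach the relay with different delays, and those that are slow on the first link are fast on the second. The relay's packets are fixed functions of the source stream, so no description of upstream erasures has to be sent.

Domanovitz, Khisti, Tan, Zhu and Apostolopoulos [1] considered any number of relays. They observed that the direct extension of this scheme loses delay at the second relay. They avoided the loss by letting relays reorder symbols according to the erasures and announce the order in a header. Their work leaves open whether a better state-independent code exists and, if not, how much state independence costs.

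Later work has dealt mainly with two hops. Adaptive relays were shown in [5], [6] to exceed the rate of [4] when the second link is the worse one. State-independent codes were developed for multi-access and parallel links in [7], [8], using the *delay spectrum* of a link code, and for burst erasures in [9], [10]. We know of no earlier bound for general state-independent codes in which the coding delays of successive links add up.

This paper proves such a bound and matches it. The main tool is an entropic delay spectrum, which is defined even when a relay decodes no source symbol at all. Its mean is additive along the path, and this gives the capacity. The full spectra compose according to Horn's inequalities, and this gives the extension to trees and unequal deadlines.

The remainder of this section contains the model, the results and an example. Section II proves the upper bound, and Section III gives the matching code. Section IV treats state-dependent relays, Section V linear codes, and Section VI trees and unequal deadlines. Section VII lists numerical values, and Section VIII covers the sliding window model.

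### A. Network Model

We use the model of [1]. The source is $r_0$, the relays are $r_1,\dots,r_L$, and the destination is $r_{L+1}$. Link $j$ joins $r_{j-1}$ to $r_j$.

In slot $t\ge0$ the source produces $s_t\in\mathbb F^k$, where $\mathbb F$ is a finite field and $k\ge1$. We set $s_t=0$ for $t<0$. Link $j$ carries a packet $x^{(j)}_t\in\mathbb F^{n_j}$, which either arrives in the same slot or is replaced by an erasure mark. There is no feedback. A set of erased slots on link $j$ is *admissible* if it has at most $N_j$ elements.

Write $N_a^b=\sum_{l=a}^bN_l$, $N_{\max}=\max_jN_j$, $y^+=\max\{y,0\}$, and
$$\tau=T-N_1^{L+1}.$$
We assume throughout that $N_j\ge1$ and $\tau\ge0$. If $\tau<0$, consecutive bursts prevent $s_0$ from arriving in time.

### B. Standard Definitions and Known Results

**Definition 1.** In a *streaming code*, $x^{(1)}_t$ is a function of $s_{\le t}$, and $x_t^{(j+1)}$ is a function of what $r_j$ has received up to slot $t$. For every source stream and all admissible erasures, the destination outputs $s_{t-T}$ in slot $t$. All functions may depend on $t$. The *rate* is $k/\max_jn_j$.

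We denote the destination's output by $x_t^{(L+2)}=s_{t-T}$.

**Definition 2.** Link $j$ is *state-independent* if, for every source stream, its transmitted packets are the same under all admissible erasures. Link 1 always has this property. For a set $J$ of links with $1\in J$, let $C^J$ be the supremum of the rates of codes in which every link of $J$ is state-independent. Thus $C=C^{\{1\}}$ is the unrestricted capacity. A code is state-independent if all its links are, and we write $C^{\rm SI}=C^{\{1,\dots,L+1\}}$.

**Definition 3.** A code is *linear* if the source encoder is linear and every other node, for each fixed erasure pattern on its own incoming link, applies a linear map to the unerased packets.

A linear code may be state-dependent. The definition excludes reading a header, such as a list of positions or coding coefficients, and choosing the map accordingly.

The benchmark rate is
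$$C^+=\frac{\tau+1}{\tau+1+N_{\max}}.$$

**Theorem 1 ([4], [1]).** If $L=1$, then $C^{\rm SI}=C^+$. For every $L$, $C\ge C^+$.

In [1], $C^+$ is also stated as an upper bound for all codes. By [5], this does not hold for all parameters, and we do not use it.

A code over an extension of $\mathbb F$ is a code over $\mathbb F$ with all dimensions multiplied by the degree. In constructions we may therefore assume $|\mathbb F|\ge T+1$, so that systematic MDS codes exist for all lengths up to $T+1$.

### C. Main Results

For a link with packet length $n$ and at most $N$ erasures, define
$$\lambda(d)=\min\Big\{k,\Big(n-\frac{(n-k)(d+1)}N\Big)^+\Big\},\qquad d=0,1,\dots\tag{1}$$
If $n>k$, also define
$$\kappa=\frac{kN}{n-k},\qquad \mu(\kappa)=\sum_{u\ge1}\Big(1-\frac u\kappa\Big)^+ .$$
In that case
$$\lambda(d)=k\ \ (d<N),\qquad \lambda(N-1+u)=k(1-u/\kappa)^+\ \ (u\ge0).\tag{2}$$
We will see that the link must delay $\lambda(d)$ symbols per message by more than $d$ slots, so $N+\mu(\kappa)$ is its least mean delay. For integer $\kappa$ we have $\mu(\kappa)=(\kappa-1)/2$. A subscript on $\lambda$ or $\kappa$ indicates the link.

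For a set $J$ of links, consider the conditions
$$n_j>k\ \text{ and }\ \kappa_j\le\tau+1\quad(j\in J),\qquad\qquad \sum_{j\in J}\mu(\kappa_j)\le\tau,\tag{3}$$
and put
$$\theta_J=\max\left\{\frac{\max_{j\in J}N_j}{\tau+1},\ \ \max_{m}\frac{\sum_{j\in J}m_j-\tau}{\sum_{j\in J}\binom{m_j+1}{2}/N_j}\right\},$$
where $m$ ranges over the nonzero vectors in $\{0,\dots,\tau+1\}^J$.

**Theorem 2 (State-independent capacity).** Let $J=\{1,\dots,L+1\}$. Every state-independent code satisfies (3). Conversely, if $(k,n_1,\dots,n_{L+1})$ satisfies (3), then some positive integer multiple of it is attained by a linear, time-invariant, state-independent symbol-wise DF code. In particular,
$$C^{\rm SI}=\frac1{1+\theta_{\{1,\dots,L+1\}}},$$
and this rate is attained with finite packets.

**Theorem 3 (The value of state).**

(a) For every $J$ containing 1, $C^J\le1/(1+\theta_J)$. Equality holds if each link $l\notin J$ satisfies $N_l\le N_j$, where $j$ is the last link of $J$ before $l$. In particular, $C=C^+$ when $N_1=N_{\max}$.

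(b) $C^{\rm SI}=C$ if and only if
$$N_1=N_{\max}\qquad\text{and}\qquad\sum_{j=2}^{L+1}\mu\Big(\frac{(\tau+1)N_j}{N_1}\Big)\le\frac\tau2 .\tag{4}$$

**Corollary 1.**

(a) Suppose all $N_j=N$, and let $c\ge1$ be an integer. Then $C^J\ge c/(c+N)$ if and only if
$$T\ge(L+1)N+\max\{c-1,\ |J|(c-1)/2\}.$$

(b) For fixed $N_1,\dots,N_{L+1}$ and $T\to\infty$,
$$T(1-C^{\rm SI})\to\max\{N_{\max},\tfrac12N_1^{L+1}\},\qquad T(1-C)\to N_{\max}.$$

On identical links, then, one state-independent relay costs nothing, and each further one raises the delay threshold by $(c-1)/2$.

**Theorem 4 (Linear codes).** For every linear code there is a linear state-independent code with the same $k,n_1,\dots,n_{L+1}$ and $T$. Hence the largest rate of a linear code is $C^{\rm SI}$.

For the last result, the network is a tree rooted at the source. Link $e$ has packet length $n_e>k$ and at most $N_e\ge1$ erasures. A node may send different packets on different outgoing links. Every leaf must recover coordinate $s_t[i]$ by slot $t+T_i$. Put $T=\max_iT_i$ and $\sigma(d)=|\{i:T_i>d\}|$. *Scaling* means multiplying $k$, all $n_e$ and $\sigma$ by the same positive integer.

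**Theorem 5 (Trees and unequal deadlines).** The following are equivalent.

1. After some scaling, a state-independent code exists.
2. There are Hermitian $(T+1)\times(T+1)$ matrices $M_e$ with eigenvalues $\lambda_e(0),\dots,\lambda_e(T)$ such that, in the positive semidefinite order,
$$\sum_{e\in P}M_e\le\operatorname{diag}(\sigma(0),\dots,\sigma(T))\quad\text{for every root-to-leaf path }P.\tag{5}$$
3. After some scaling, a linear, time-invariant, state-independent code exists.

These conditions can be decided by a linear program with $O(T^2)$ variables and constraints per link.

### D. Motivating Example

Take $N_1=N_2=N_3=1$ and $T=4$, the four-node example of [1]. State-dependent codes approach rate $2/3$ here.

Consider the link code that maps three input streams $(p_t,q_t,z_t)$ to the packet
$$[\,p_t,\ q_t,\ p_{t-2}+q_{t-1},\ z_t,\ z_{t-1}\,].$$
Under one erasure, it delivers $p$ with delay 2 and both $q$ and $z$ with delay 1. Let $s_t=(a_t,b_t,c_t)$, and let each coordinate take the slow input once.

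| Link | Inputs $(p_t,q_t,z_t)$ | Known to the receiver in slot $t$ |
|---|---|---|
| 1 | $a_t,\ b_t,\ c_t$ | $a_{t-2},\ b_{t-1},\ c_{t-1}$ |
| 2 | $b_{t-1},\ c_{t-1},\ a_{t-2}$ | $b_{t-3},\ c_{t-2},\ a_{t-3}$ |
| 3 | $c_{t-2},\ a_{t-3},\ b_{t-3}$ | $c_{t-4},\ a_{t-4},\ b_{t-4}$ |

This code is state-independent and has rate $3/5$. At any higher rate, $\kappa>3/2$, so each link has mean delay above $4/3$ and the total exceeds 4. Thus $C^{\rm SI}=3/5$.

At rate $2/3$ the total mean delay is at least $9/2$. The state-independent code with $T=5$ described in [1] therefore has the least possible delay in its class.

## II. Proof of the Upper Bound

Let the messages be independent and uniform, and take entropies to base $|\mathbb F|$. A *process* is a sequence $X=(X_t)_{t\in\mathbb Z}$ over a fixed finite alphabet such that $X_{\le t}$ is a function of $s_{\le t}$. Write $Y\preceq X$ if $Y_{\le t}$ is a function of $X_{\le t}$ for every $t$.

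For a bounded sequence $f_t$, let $\langle f_t\rangle=\lim\frac1W\sum_{t=0}^{W-1}f_t$. For a given code we use only countably many such sequences, so all limits can be taken along one subsequence of $W$. This average is linear, monotone and invariant under time shifts.

Define the *entropic delay spectrum*
$$\ell_{X|Y}(d)=\big\langle H(X_t\mid X_{<t},Y_{\le t+d})\big\rangle,\qquad d\ge0 .$$
It is nonnegative and nonincreasing in $d$. The chain rule and shift invariance give
$$\big\langle H(X_{\le t}\mid X_{\le t-a},Y_{\le t})\big\rangle=\sum_{d=0}^{a-1}\ell_{X|Y}(d).\tag{6}$$

The expression (1) appears in [7], [8] for codes that decode individual source symbols with fixed delays. The next lemma uses the periodic erasure argument of [2], [3] to extend it to anything a relay can compute regardless of the erasures.

**Lemma 1.** Let $X,Y$ be processes with $X_t\in\mathbb F^n$. Suppose that, for every $t$,

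- $s_{\le t-T}$ is a function of $X_{\le t}$;
- for every set $E$ of at most $N$ slots, $Y_{\le t}$ is a function of $(X_i)_{i\le t,\,i\notin E}$.

Then $\ell_{X|Y}(d)\ge\lambda(d)$ for all $d\ge0$.

*Proof.* Let $d\ge N-1$, and let $E$ consist of $N$ consecutive residue classes modulo $d+1$. Put $O=(X_i)_{0\le i<W+d,\,i\notin E}$.

For $0\le t<W$, the set $E\cap[t,t+d]$ has $N$ elements. Hence $Y_{\le t+d}$ is a function of $(X_{<t},O)$, and
$$\begin{aligned}k(W-T)\le H(X_{<W})&\le H(O)+\sum_{t\in E\cap[0,W)}H(X_t\mid X_{<t},O)\\&\le H(O)+\sum_{t\in E\cap[0,W)}H(X_t\mid X_{<t},Y_{\le t+d}).\end{aligned}$$
Each packet in $O$ has entropy at most $n$. Average over the $d+1$ translates of $E$, divide by $W$, and pass to the limit. This yields
$$k\le n\,\frac{d+1-N}{d+1}+\frac N{d+1}\,\ell_{X|Y}(d),$$
which proves the claim for $d\ge N-1$. In particular $\ell_{X|Y}(N-1)\ge k$, and monotonicity covers smaller $d$. ∎

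**Lemma 2.** If $1\in J$ and all links of $J$ are state-independent, then (3) holds.

*Proof.* Write $J=\{j_1<\dots<j_q\}$ and $j_{q+1}=L+2$. Define
$$A^i_t=x^{(j_i)}_{t+N_1^{j_i-1}},\qquad i=1,\dots,q+1,$$
where packets at negative times are zero. These are functions of the source stream alone, and $A^{q+1}_t=s_{t-\tau}$.

Fix $i\le q$ and put $j=j_i$. We claim that for every $t$ and every $E$ with $|E|\le N_j$,
$$A^{i+1}_{\le t-N_j}\ \text{ is a function of }\ (A^i_{t'})_{t'\le t,\ t'\notin E}.\tag{7}$$

Let $t^*=t+N_1^{j-1}$. On link $j$, erase the packets $A^i_{t'}$ with $t'\in E$. On each link $l$ with $j<l<j_{i+1}$, erase the $N_l$ slots that follow slot $t^*+N_{j+1}^{l-1}$. By induction on $l$, everything $r_l$ receives up to slot $t^*+N_{j+1}^l$ is a function of what $r_j$ receives up to slot $t^*$. For $l=j_{i+1}-1$, the output of $r_l$ up to that slot is $A^{i+1}_{\le t-N_j}$. This proves (7).

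Taking $E$ to be the last $N_j$ slots in (7) gives $A^{i+1}\preceq A^i$. Therefore
$$A^{q+1}\preceq\dots\preceq A^1\preceq s.\tag{8}$$
Now apply Lemma 1 to $X=A^i$ and $Y_t=A^{i+1}_{t-N_j}$. We obtain
$$\ell_{A^i|A^{i+1}}(u-1)\ge\lambda_j(N_j-1+u),\qquad u\ge1.\tag{9}$$

*Largest delay.* By (8), $A^{i+1}_{\le t+\tau}$ determines $s_{\le t}$, and hence $A^i_t$. So the left side of (9) vanishes at $u=\tau+1$. By (1), this forces $n_j>k$ and $\kappa_j\le\tau+1$.

*Mean delay.* By (2), (6) and (9),
$$\big\langle H(A^i_{\le t}\mid A^{i+1}_{\le t})\big\rangle\ge k\,\mu(\kappa_{j_i}).$$
By (8), these conditional entropies telescope:
$$\sum_{i=1}^qH(A^i_{\le t}\mid A^{i+1}_{\le t})=H(A^1_{\le t}\mid s_{\le t-\tau})\le k\tau.$$
Hence $\sum_{j\in J}\mu(\kappa_j)\le\tau$. ∎

It remains to express (3) as a bound on the rate. The conditions are preserved when any $n_j$ increases, so take all $n_j=k(1+\theta)$. Then $\kappa_j=N_j/\theta$. For $\kappa\le\tau+1$,
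$$\mu(\kappa)=\max_{m\in\{0,\dots,\tau+1\}}\Big[m-\binom{m+1}2\frac1\kappa\Big].$$
Thus, for equal packet lengths, (3) is equivalent to $\theta\ge\theta_J$. This proves the upper bounds in Theorems 2 and 3(a).

## III. State-Independent Symbol-wise DF

We first recall a link code that meets (1) for all $d$ at once. We call its $k$ scalar input streams *lanes*.

**Lemma 3 ([4], [7]).** Suppose $w=(n-k)/N$ is a positive integer and $|\mathbb F|\ge N+\lceil\kappa\rceil$. There is a systematic, linear, time-invariant link code that delivers each lane with a fixed delay under $N$ erasures. Exactly $\lambda(d)$ of these delays exceed $d$.

*Proof.* Split the lanes into $w$ groups of sizes $\lfloor k/w\rfloor$ or $\lceil k/w\rceil$, noting that $k/w=\kappa$. An empty group sends $N$ zeros per slot.

For a group $z$ of size $c\ge1$, encode each diagonal $(z_t[0],z_{t+1}[1],\dots,z_{t+c-1}[c-1])$ with a systematic $(c+N,c)$ MDS code. Send its coordinates in slots $t,\dots,t+c+N-1$, one per slot. The diagonal is decoded by the last of these slots, so the lanes of the group have delays $N,\dots,N+c-1$.

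The packet length is $k+wN=n$. For $u\ge0$, the number of lanes with delay at least $N+u$ is
$$\sum_{\text{groups}}(c-u)^+=(k-uw)^+=\lambda(N-1+u).\qquad∎$$

Each source coordinate must now be assigned one lane on every link so that its total delay is at most $T$. This is a problem of joint mixability [11].

**Lemma 4.** Let $\kappa_1,\dots,\kappa_q$ be positive rationals with $\kappa_j\le\tau+1$ and $\sum_j\mu(\kappa_j)\le\tau$. There are nonnegative integer random variables $U_1,\dots,U_q$, with rational joint probabilities, such that
$$\Pr(U_j\ge u)=(1-u/\kappa_j)^+\quad(u=0,1,\dots),\qquad\text{and}\qquad\sum_jU_j\le\tau\ \text{ always}.$$

*Proof.* If all $\kappa_j$ are integers, the claim is the following.

> (∗) If $a_j\in\{0,\dots,\tau\}$ and $\sum_ja_j\le2\tau$, then the uniform laws on the sets $\{0,\dots,a_j\}$ have a coupling whose sum is at most $\tau$.

This follows from the mixability criterion in [12]. The Appendix gives a short proof.

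In general we may assume $\kappa_j\ge1$, since all $\kappa_j\le1$ give the same law. For integer $u$, the quantity $(1-u/\kappa)^+$ is affine in $1/\kappa$ while $\kappa$ stays between consecutive integers. Hence the required law of $U_j$ is uniform on $\{0,\dots,a_j\}$ for a random $a_j\in\{\lfloor\kappa_j\rfloor-1,\lceil\kappa_j\rceil-1\}$. This $a_j$ has mean $2\mu(\kappa_j)$ and never exceeds $\tau$.

We couple the $a_j$ by systematic rounding. Let $b_j=2\sum_{l\le j}\mu(\kappa_l)$, let $V$ be uniform on $[0,1)$, and set
$$a_j=\lfloor b_j+V\rfloor-\lfloor b_{j-1}+V\rfloor .$$
This variable is supported on two consecutive integers and has mean $2\mu(\kappa_j)$, so it has the right law. Moreover, $\sum_ja_j=\lfloor b_q+V\rfloor\le2\tau$. Apply (∗) conditionally on $(a_j)$.

The valid joint laws therefore form a nonempty rational polytope, which contains a rational point. ∎

*Proof of Theorem 2.* Necessity is Lemma 2. Suppose (3) holds, and take the coupling of Lemma 4. Scale so that all $(n_j-k)/N_j$ and all $k\Pr(U=u)$ are integers. Scaling does not change $\kappa_j$.

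Give the label $u=(u_1,\dots,u_{L+1})$ to $k\Pr(U=u)$ source coordinates. By (2) and Lemma 3, link $j$ has exactly $k\Pr(U_j=v)$ lanes of delay $N_j+v$. So on every link, the coordinates can be matched to the lanes in such a way that a coordinate with label $u$ gets delay $N_j+u_j$.

If coordinate $i$ has label $u$, node $r_{j-1}$ feeds
$$s_{t-\sum_{l<j}(N_l+u_l)}[i]$$
into its lane in slot $t$. By induction on $j$, the node knows this symbol under all admissible erasures. All packets are thus fixed linear functions of the source stream. The total delay is $N_1^{L+1}+\sum_ju_j\le T$.

Since $\theta_J$ is rational, the rate $1/(1+\theta_J)$ is attained. ∎

## IV. State-Dependent Relays

We use the forwarding rule of [1] in the following form.

**Lemma 5 ([1]).** Fix links $j,\dots,j'$ and an MDS code of dimension $c$ and length $c+\max_{j\le l\le j'}N_l$. Suppose $r_{j-1}$ sends $c+N_j$ distinct coordinates of a codeword in consecutive slots starting at $t_0$. Then each link $l\in\{j+1,\dots,j'\}$ can carry $c+N_l$ distinct coordinates, labeled by position, in consecutive slots starting at $t_0+N_j^{l-1}$. Node $r_{j'}$ decodes by slot $t_0+N_j^{j'}+c-1$.

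*Proof.* Suppose transmission on link $l$ starts in slot $t_1$. For $i\le c$, the $i$-th unerased coordinate arrives by slot $t_1+N_l+i-1$, and $r_l$ forwards it in that slot. After $c$ coordinates, $r_l$ knows the codeword and sends $N_{l+1}$ further distinct coordinates. ∎

The labels depend only on the erasures. Many parallel copies of a code can share them, so their effect on the rate tends to zero. We omit them when counting packet lengths.

*Proof of Theorem 3(a).* The upper bound was proved in Section II. For achievability, choose $n/k=1+\theta_J$, and cut the path into segments that begin at the links of $J$.

In the segment that begins at link $j$, form the $w=(n-k)/N_j$ groups of Lemma 3, after scaling. Carry each diagonal across the whole segment by Lemma 5. A link $l$ of the segment then carries $k+wN_l\le n$ symbols per slot. The lane delays are those of Lemma 3, increased by the sum of $N_l$ over the other links of the segment.

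Assign coordinates to lanes as in Section III, applying Lemma 4 to $(\kappa_j)_{j\in J}$. The total delay is at most $N_1^{L+1}+\tau=T$. The first link of each segment carries fixed functions of the source stream, as required.

For $J=\{1\}$, the sum condition in (3) is redundant because $\mu(\tau+1)=\tau/2$. Hence $\theta_{\{1\}}=N_1/(\tau+1)$, which gives $C=C^+$ when $N_1=N_{\max}$. ∎

*Proof of Theorem 3(b).* Theorem 2 gives $C^{\rm SI}\le C^+$.

Suppose first that $N_1=N_{\max}$, so that $C=C^+$. At rate $C^+$ we have $\kappa_j=(\tau+1)N_j/N_1$ and $\mu(\kappa_1)=\tau/2$. Thus (3), with $J$ the set of all links, reduces to (4).

Suppose now that $N_1<N_{\max}$. We show that $C>C^+$ by combining Lemma 5 with the idea from [5], [6] of treating erased and unerased messages separately. Let $c=\tau+1$, and let $k$ be a multiple of $c(c+N_1)$. On link 1, use Lemma 3 with all groups of size $c$, so that $n_1/k=1+N_1/c$.

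- If packet $t$ reaches $r_1$, the relay knows $s_t$ at once. It cuts $s_t$ into $c+N_1$ equal pieces and applies Lemma 5 to links $2,\dots,L+1$, with dimension $c+N_1$ and $t_0=t$.
- If packet $t$ is erased, the relay learns $c$ equal pieces of $s_t$ by slots $t+N_1,\dots,t+N_1+c-1$, respectively. It uses them as the systematic coordinates in Lemma 5, with dimension $c$ and $t_0=t+N_1$.

The header indicates which case applies. In both cases $s_t$ is decoded by slot $t+T$.

On link $j\ge2$, message $t$ uses only the $c+N_1+N_j$ slots starting at $t+N_2^{j-1}$. A packet therefore serves at most $c+N_1+N_j\le T+1$ consecutive messages. At most $N_1$ of them are of the second kind, whose pieces are larger. Hence
$$\frac{n_j}k\le\frac{c+N_j}{c+N_1}+\frac{N_1}c\le1+\frac{N_{\max}-N_1}{c+N_1}+\frac{N_1}c<1+\frac{N_{\max}}c=\frac1{C^+}.$$
The strict inequality also holds for link 1. So $C>C^+\ge C^{\rm SI}$. ∎

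*Proof of Corollary 1.* Part (a) follows from Theorem 3(a) and (3), with $\kappa_j=c$.

For part (b), note that $\mu(\kappa)=\mathbb E\lfloor\kappa V\rfloor$ for $V$ uniform on $[0,1)$. Thus $(\kappa-1)/2\le\mu(\kappa)\le\kappa/2$. For $\tau\ge1$ this gives
$$\max\Big\{\frac{N_{\max}}{\tau+1},\frac{N_1^{L+1}}{2\tau+L+1}\Big\}\le\frac1{C^{\rm SI}}-1\le\max\Big\{\frac{N_{\max}}{\tau+1},\frac{N_1^{L+1}}{2\tau}\Big\},$$
which proves the first limit. The second follows from $C^+\le C\le1-N_{\max}/(T+1)$, where the last expression is the capacity of the worst link alone [3]. ∎

## V. Linear Codes

*Proof of Theorem 4.* For $1\le j\le L+2$, let $\mathcal C_j$ be the linear span of all sequences $x^{(j)}$ that occur for some source stream and some admissible erasures. Let $\phi_{j,E}$ be the linear map applied by $r_j$ when the slots in $E$ are erased on link $j$.

Let $\pi_j$ map a sequence on link $j$ to the source stream decoded from it when no further erasures occur. For $j=L+2$, this map just removes the delay $T$. Each $\pi_j$ is linear, and it sends every sequence produced by a stream $s$ to $s$. Checking on these spanning sequences gives, for admissible $E$,
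$$\phi_{j,E}(\mathcal C_j)\subseteq\mathcal C_{j+1},\qquad\pi_{j+1}\phi_{j,E}=\pi_j\ \text{ on }\mathcal C_j.\tag{10}$$

Define subspaces of source streams by
$$K_j(t)=\pi_j\big(\{\xi\in\mathcal C_j:\xi_{\le t}=0\}\big).$$
They decrease in $t$, and $K_j(-1)$ contains all streams. By (10) and causality, for admissible $E$,
$$\xi\in\mathcal C_j\ \text{ and }\ \xi_{\le t}\text{ vanishes outside }E\quad\Longrightarrow\quad\pi_j(\xi)\in K_{j+1}(t).\tag{11}$$
In particular, $K_j(t)\subseteq K_{j+1}(t)$.

Fix $j\le L+1$. For each $t\ge0$, choose a decomposition $K_j(t-1)=P_t\oplus K_j(t)$. Also choose a linear map
$$\psi_t:P_t\to\{\xi\in\mathcal C_j:\xi_{<t}=0\}\qquad\text{with }\pi_j\psi_t=\mathrm{id}.$$
A stream $s$ determines unique $p_i\in P_i$, linear in $s$, such that $s-\sum_{i\le t}p_i\in K_j(t)$ for all $t$. Define the new packet sequence
$$\tilde x^{(j)}(s)=\sum_{i\ge0}\psi_i(p_i).$$
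Only the terms with $i\le t$ affect slot $t$, so the sum is well defined. It has two properties.

(P1) If $s\in K_j(t)$, then $\tilde x^{(j)}_{\le t}(s)=0$, because $p_0=\dots=p_t=0$.

(P2) If $\tilde x^{(j)}_{\le t}(s)$ vanishes outside an admissible $E$, then $s\in K_{j+1}(t)$. Indeed, (11) applied to $\xi=\sum_{i\le t}\psi_i(p_i)$ gives $\sum_{i\le t}p_i\in K_{j+1}(t)$. The remainder of $s$ lies in $K_j(t)\subseteq K_{j+1}(t)$.

We now check that the new sequences form a code. If $s_{\le t}=0$, then $s\in K_1(t)$, so (P1) shows that $\tilde x^{(1)}$ is causal. For $j\le L$, (P2) and (P1) show that $\tilde x^{(j+1)}_{\le t}$ vanishes whenever the unerased part of $\tilde x^{(j)}_{\le t}$ does. It is therefore a linear function of that part, and $r_j$ can compute it. Finally, $K_{L+2}(t)=\{s:s_{\le t-T}=0\}$, so (P2) shows that the destination decodes on time.

The new packets depend only on $s$. The statement about rates follows from Theorem 2. ∎

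## VI. Multicast Trees and Unequal Deadlines

### A. Hives

Let $p=T+1$, and let $\alpha,\beta,\gamma\in\mathbb R^p$ be nonincreasing vectors indexed from 0. A *hive with boundary* $(\alpha,\beta,\gamma)$ is a real function $h$ on the integer points $0\le b\le a\le p$ with boundary values
$$h(a,0)=\sum_{d<a}\alpha_d,\qquad h(p,b)=h(p,0)+\sum_{d<b}\beta_d,\qquad h(a,a)=\sum_{d<a}\gamma_d .$$
It must satisfy the following inequalities whenever all four points lie in the triangle:
$$\begin{aligned}h(a,b)+h(a+1,b+1)&\ge h(a+1,b)+h(a,b+1),\\h(a,b)+h(a,b+1)&\ge h(a-1,b)+h(a+1,b+1),\\h(a,b)+h(a+1,b)&\ge h(a,b-1)+h(a+1,b+1).\end{aligned}\tag{12}$$

We use two published results. Expositions are given in [16], [17].

**Fact 1 (Klyachko [14], Knutson–Tao [15]).** A hive with boundary $(\alpha,\beta,\gamma)$ exists if and only if there are Hermitian $p\times p$ matrices with spectra $\alpha$ and $\beta$ whose sum has spectrum $\gamma$. If $\alpha,\beta,\gamma$ are partitions, the number of integer hives is the Littlewood–Richardson coefficient $c^\gamma_{\alpha\beta}$.

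The *profile* of an $\mathbb F[D]$-module isomorphic to $\bigoplus_i\mathbb F[D]/(D^{d_i})$ is the partition $d\mapsto|\{i:d_i>d\}|$.

**Fact 2 (Klein [18]).** If $c^\gamma_{\alpha\beta}>0$, then a module of profile $\gamma$ has a submodule of profile $\beta$ whose quotient has profile $\alpha$.

Fact 2 is usually stated for the conjugate partitions $(d_i)$. The two forms agree because conjugating all three partitions preserves $c^\gamma_{\alpha\beta}$.

Let $Z_t=(s_{t-T_i}[i])_{i=1}^k$ be the symbols due in slot $t$. The next lemma is an entropic counterpart of Green's converse to Fact 2 (see [16]). Spectra are restricted to $d=0,\dots,T$.

**Lemma 6.** If $Z\preceq Y\preceq X$ are processes, there is a hive with boundary $(\ell_{X|Y},\ell_{Y|Z},\ell_{X|Z})$.

*Proof.* Define
$$h(a,b)=\big\langle H(X_{\le t}\mid X_{\le t-a},Y_{\le t-b},Z_{\le t})\big\rangle .$$

For $b=0$, the variable $Z_{\le t}$ can be dropped. For $b=a$, the variable $Y_{\le t-a}$ can be dropped. So (6) gives two sides of the boundary. For $a=p$, we can drop $X_{\le t-p}$, since it is a function of $s_{\le t-p}$ and hence of $Z_{\le t}$. The third side then follows from (6) and the identity
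$$H(X_{\le t}\mid Y_{\le t-b},Z_{\le t})=H(X_{\le t}\mid Y_{\le t})+H(Y_{\le t}\mid Y_{\le t-b},Z_{\le t}).$$

To prove (12), put $G(x,y,z)=H(X_{\le x},Y_{\le y},Z_{\le z})-H(Z_{\le z})$. For $v\in\mathbb Z^3$ and distinct unit vectors $e,e'$, submodularity of entropy gives
$$G(v)+G(v+e+e')\le G(v+e)+G(v+e'),\tag{13}$$
because the subtracted terms cancel. Also,
$$h(a,b)=\langle G(t,t,t)\rangle-\langle G(t-a,t-b,t)\rangle .$$
By shift invariance, increasing $x$, $y$ or $z$ by one changes $(a,b)$ by $(-1,0)$, $(0,-1)$ or $(1,1)$, respectively. Averaging (13) over time for the pairs $(x,y)$, $(x,z)$ and $(y,z)$ gives the three lines of (12). ∎

### B. Proof of Theorem 5

*1 implies 2.* Condition 2 is invariant under scaling, so assume that a code exists for the given parameters. Let $X^e$ be the process sent on link $e$. Put $Y^v=s$ at the root and $Y^v=Z$ at each leaf. At any other node $v$, let $Y^v$ be the tuple of all packets that $v$ sends.

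For a link $e=(v,v')$ we have
$$Z\preceq Y^{v'}\preceq X^e\preceq Y^v ,$$
and Lemma 1 gives $\ell_{X^e|Y^{v'}}\ge\lambda_e$.

Moving down the tree, we construct Hermitian matrices $Q_v$ with spectra $\ell_{Y^v|Z}$. At the root, $\ell_{s|Z}=\sigma$, and we take $\operatorname{diag}\sigma$. Given $Q_v$ and $e=(v,v')$, apply Lemma 6 and Fact 1 to the pair $(Y^v,X^e)$ and then to the pair $(X^e,Y^{v'})$. Hermitian matrices with equal spectra are unitarily conjugate, so we obtain
$$Q_v=B_e+M'_e+Q_{v'},$$
where the summands have spectra $\ell_{Y^v|X^e}$, $\ell_{X^e|Y^{v'}}$ and $\ell_{Y^{v'}|Z}$. All three are positive semidefinite.

Lower the eigenvalues of $M_e'$ to $\lambda_e$, keeping its eigenvectors, and call the result $M_e$. Then $M_e\le Q_v-Q_{v'}$. Summing along a path gives (5).

*2 implies 3.* For each node $v$, let $\sigma_v$ be the spectrum of $\operatorname{diag}\sigma-\sum_eM_e$, with the sum taken over the path from the root to $v$. This matrix is positive semidefinite by (5). By Fact 1, the following system is feasible.

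> (LP) Find nonnegative nonincreasing vectors $\sigma_v$, equal to $\sigma$ at the root, and for each link $e=(v,v')$ a hive with boundary $(\lambda_e,\sigma_{v'},\sigma_v)$.

We derive condition 3 from (LP) alone, which also proves the last assertion of the theorem.

The system is linear with rational data, so it has a rational solution. After scaling, this solution and all $(n_e-k)/N_e$ are integral. Fact 1 and Weyl's monotonicity theorem give $\sigma_{v'}\le\sigma_v$ and $\lambda_e\le\sigma_v$ entrywise. Since $\sigma(T)=0$, it follows that $\lambda_e(T)=0$. Thus the code of Lemma 3 on link $e$ has delays at most $T$ and block lengths at most $T+1$.

Let $D$ be the unit delay. A vector $g\in\mathbb F[D]^k$ defines the scalar stream $g\cdot s=\sum_ig_i(D)\,s[i]$. Put
$$\Lambda_{\rm root}=\mathbb F[D]^k,\qquad\Lambda_*=\bigoplus_iD^{T_i}\mathbb F[D].$$
The quotient $\Lambda_{\rm root}/\Lambda_*$ has profile $\sigma$. Applying Facts 1 and 2 down the tree gives, for each $e=(v,v')$, submodules
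$$\Lambda_*\subseteq\Lambda_{v'}\subseteq\Lambda_v$$
such that $\Lambda_{v'}/\Lambda_*$ has profile $\sigma_{v'}$ and $\Lambda_v/\Lambda_{v'}$ has profile $\lambda_e$.

We arrange that node $v$ knows $(g\cdot s)_t$ in slot $t$ for every $g\in\Lambda_v$. This holds at the root. Suppose it holds at $v$, and let $e=(v,v')$.

Both $\Lambda_v$ and $\Lambda_{v'}$ are free of rank $k$. By the Smith normal form, $\Lambda_v$ has a basis $g^1,\dots,g^k$ such that $D^{d_1}g^1,\dots,D^{d_k}g^k$ is a basis of $\Lambda_{v'}$. Exactly $\lambda_e(d)$ of the exponents $d_i$ exceed $d$, so they are the lane delays of Lemma 3.

Node $v$ feeds $g^i\cdot s$ into a lane of delay $d_i$. In slot $t$, node $v'$ then knows every stream $D^{d_i}g^i\cdot s$ up to time $t$. Hence it knows $(g\cdot s)_t$ for all $g\in\Lambda_{v'}$.

Every leaf module contains $\Lambda_*$, so all deadlines are met. Every packet is a fixed polynomial filter of the source stream.

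Finally, 3 implies 1 trivially. ∎

### C. Symbol-wise DF Is Not Always Optimal

Take $L=1$, $N_1=N_2=1$ and $n_1=n_2=4k/3$. Let half of the coordinates have deadline 3 and half have deadline 5.

In a symbol-wise DF code, each link uses a point-to-point code with a fixed delay for each coordinate. The two delays of a coordinate must sum to at most its deadline.

Theorem 5 for a single link, with Weyl's monotonicity theorem, shows that the delays on each link stochastically dominate the uniform law on $\{1,2,3\}$. The mean deadline is 4. So both delay laws are exactly uniform, and every coordinate meets its deadline with equality. The deadlines are odd, so every coordinate has delay 2 on exactly one link. But only a third of the coordinates have delay 2 on each link. Hence no symbol-wise DF code exists, for any $k$.

A state-independent code does exist. With $k=6$, each link has lanes of delays $1,1,2,2,3,3$. Four coordinates use the delay pairs $(1,2)$, $(2,1)$, $(2,3)$ and $(3,2)$. Let the other two be $a$, with deadline 5, and $b$, with deadline 3. Put $z_t=b_t+a_{t-1}$.

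| Link | Lane of delay 1 | Lane of delay 3 | Known to the receiver in slot $t$ |
|---|---|---|---|
| 1 | $z_t$ | $a_t$ | $z_{t-1}$ and $b_{t-2}=z_{t-2}-a_{t-3}$ |
| 2 | $b_{t-2}$ | $z_{t-1}$ | $b_{t-3}$ and $a_{t-5}=z_{t-4}-b_{t-4}$ |

Forwarding combinations with earlier symbols was used in [5] and, for bursts, in [10]. The obstruction to symbol-wise DF is a discrete form of one found in [13] for sums of two uniform variables.

## VII. Numerical Results

The values below follow from Theorems 2 and 3 and the construction in Section IV. The first two rows are the four-node examples of [1].

| $(N_1,\dots,N_{L+1})$ | $T$ | $C^{\rm SI}$ | $C^+$ | $C$ |
|---|---|---|---|---|
| $(1,1,1)$ | 4 | $3/5$ | $2/3$ | $2/3$ |
| $(2,2,2)$ | 9 | $3/5$ | $2/3$ | $2/3$ |
| $(2,1,1)$ | 7 | $2/3$ | $2/3$ | $2/3$ |
| $(1,1,2)$ | 7 | $2/3$ | $2/3$ | $\ge20/29$ |
| ten links, all $N_j=1$ | 15 | $2/3$ | $6/7$ | $6/7$ |

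In the last row, state independence triples the number of parity symbols per source symbol.

## VIII. Extension to the Sliding Window Model

Suppose now that link $j$ may erase up to $N_j$ packets in every $T+1$ consecutive slots. Theorems 2–5 and Corollary 1 remain true, with all capacities defined for this model.

Every pattern with at most $N_j$ erasures in total is still admissible, so the upper bounds apply. In all our constructions, each MDS codeword occupies at most $T+1$ consecutive slots of a link, so it loses at most $N_j$ coordinates there. The count of erased messages in Theorem 3(b) also involves at most $T+1$ consecutive slots. The proof of Theorem 4 applies unchanged.

## IX. Concluding Remarks

A state-independent relay can send only what it would have known under every admissible erasure pattern. This forces the mean coding delays of the links to add. Together with the bound on each link's largest delay, this is the only obstruction on a line with one deadline. It explains the difficulty that [1] met at the second relay, and it shows that no linear code without headers avoids it. On trees and with unequal deadlines, the exact obstructions are Horn's inequalities.

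We have not determined the unrestricted capacity when $N_1<N_{\max}$; we showed that it exceeds $C^+$ and found its leading behavior for large $T$. We have also not minimized the packet size of the optimal codes. Lemma 6 makes no assumption about the erasure model, so it may be useful for paths whose links have both burst and isolated erasures.

## Appendix: Proof of (∗)

The case $\tau=0$ is trivial. Otherwise, add dummy indices with $a_j=1$ until $\sum_ja_j=2\tau$. It suffices to find a coupling whose sum is exactly $\tau$, since the dummy variables can then be discarded.

Form a list $j(1),\dots,j(2\tau)$ in which each index $j$ appears $a_j$ times consecutively. Since $a_j\le\tau$, we have $j(i)\ne j(i+\tau)$. Therefore the polynomial
$$F=\prod_{i=1}^{\tau}\big(x_{j(i)}\,y_{j(i+\tau)}-y_{j(i)}\,x_{j(i+\tau)}\big)$$
is nonzero. It lies in $\bigotimes_j\mathcal V_j$, where $\mathcal V_j$ is the space of complex forms of degree $a_j$ in $(x_j,y_j)$.

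Each $\mathcal V_j$ is an irreducible unitary representation of $SU(2)$ in which the monomials are orthogonal. As a product of determinants, $F$ is invariant under the simultaneous action of $SU(2)$ on all factors.

Normalize $F$ to unit length. Let $\Pr(U=u)$ be the squared modulus of its coordinate along the normalized monomial $\prod_jx_j^{u_j}y_j^{a_j-u_j}$. Every monomial of $F$ has total degree $\tau$ in the $x_j$, so $\sum_jU_j=\tau$.

The law of $U_j$ is the diagonal of the partial trace of $FF^*$ over all factors other than $\mathcal V_j$. This operator commutes with $SU(2)$, so it is scalar by Schur's lemma. Hence $U_j$ is uniform on $\{0,\dots,a_j\}$. ∎
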